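# The Irreducible Cost of Meta-Learning for Simple Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent solves a sequence of Bernoulli bandit tasks drawn i.i.d. from an unknown prior. In each task it makes $n$ pulls and returns an arm. We ask whether, given unlimited tasks, its simple regret can approach that of the best policy for the true prior. It cannot, and the worst-case gap per task is $\Theta(1/\log n)$. For the lower bound, we construct two priors on polynomially many arms that no amount of data can tell apart. An oracle has simple regret at most $n^{-10}$ under each, while every meta-learner has meta simple regret $\Omega(m/\log n)$ over $m$ tasks under one of them. For the upper bound, we give a black-box reduction that removes $n^{1/10}$ pulls from any policy and adds $O(1/\log n)$ simple regret on every instance, whatever the number of arms.

## 1 Introduction

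Azizi et al. (2023) introduced meta-learning for *simple regret minimization (SRM)*. An agent faces $m$ bandit tasks with horizon $n$, drawn from a common unknown prior, and is judged by the arms that it returns. Their bounds split the regret into that of an oracle, which knows the prior, and a price of learning, which is sublinear in $m$. Their oracle is Thompson sampling (TS), and their examples use parametric priors. We ask whether the price stays sublinear when the oracle is optimal and the prior is arbitrary.

For cumulative regret it does, because the agent observes the quantity that it optimizes. In SRM, the reward of the returned arm is not observed. Consider a team that runs repeated A/B tests and keeps no data after each launch. With $n$ binary outcomes per test, it can learn the moments of the prior up to order $n$. The value of a launch rule depends on moments of order $n+1$.

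The obvious remedy is to decide after $n-1$ pulls and spend the last pull on evaluating the decision. This costs whatever one pull is worth to the oracle. One might expect one pull in $n$ to be worth $1/n$, or $1/\sqrt n$. We show that it can be worth $1/\log n$, and that no other remedy has a better worst-case order.

Our contributions are as follows. First, we give a meta-learner whose limiting gap to the optimal oracle is $O(1/\log n)$ for every prior and every number of arms (Section 3). Second, we prove a matching lower bound with polynomially many arms (Section 4). It applies to all algorithms, including Bayesian ones that know the meta-prior. Third, we examine when the gap arises (Section 5). It is exponentially small with few arms, and it does not vanish at all if rewards can take three values.

The reduction behind the upper bound is useful apart from meta-learning. Together with the lower bound, it shows that the last pull and the last $n^{1/10}$ pulls of a Bernoulli experiment have the same worst-case value, up to a constant factor.

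## 2 Problem Setup

The arm set is $\mathcal A$, with $K=|\mathcal A|\ge2$. A task is a vector $\mu\in[0,1]^{\mathcal A}$, and each pull of arm $a$ gives an independent Bernoulli reward with mean $\mu(a)$. An *$n$-pull policy* $\pi$ makes at most $n$ adaptive pulls and returns an arm $\hat A$. It may be randomized. Its simple regret is
$$\mathrm{SR}(\pi,\mu)=\max_a\mu(a)-\mathbb E[\mu(\hat A)].$$
The simple regret of the *oracle* for a prior $P$ is
$$\mathrm{SR}^*(n,P)=\min_\pi\ \mathbb E_{\mu\sim P}[\mathrm{SR}(\pi,\mu)].$$

Tasks $\mu_1,\dots,\mu_m$ are drawn i.i.d. from $P$. A *meta-learner* chooses an $n$-pull policy for each task, using its observations from earlier tasks. As in Azizi et al. (2023), its *meta simple regret* $\mathrm{SR}(m,n,P)$ is the sum of its expected simple regrets. Its *Bayesian meta simple regret* $\mathrm{BSR}(m,n)$ averages this over $P$ drawn from a known meta-prior. We study the *irreducible gap*
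$$\mathrm{Gap}(n,K)=\limsup_{m\to\infty}\ \inf_{\text{meta-learners}}\ \sup_P\left[\frac{\mathrm{SR}(m,n,P)}{m}-\mathrm{SR}^*(n,P)\right].$$

**Theorem 1 (Irreducible Gap).** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$,*
$$\mathrm{Gap}(n,K)\le \frac{C}{\log n}\quad\text{for all }K,\qquad\quad \mathrm{Gap}(n,K)\ge \frac{c}{\log n}\quad\text{for all }K\ge n^C .$$

The two bounds follow from Corollary 3 and Theorem 4. Logarithms are natural unless a base is shown, and constants are not optimized.

## 3 Meta-Learning with a Held-Out Pull

We first bound the cost of giving up a pull. We then use that pull to learn across tasks.

### 3.1 Reduction to a Shorter Horizon

Algorithm 1 simulates a given policy, but answers some of its requests with a fabricated zero. It spends part of the savings on finding a backup arm.

> **Algorithm 1: Shorten$(\pi)$**
>
> **Input:** A policy $\pi$, padded to make exactly $n\ge2^{10}$ pulls. Let $L=\lfloor(\log_2n)/10\rfloor$.
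>
> 1. Draw $k$ uniformly from $\{2^{L+1},2^{L+2},\dots,2^{2L}\}$. Independently, draw $w$ uniformly from $\{2^{9L},2^{9L+1},\dots,2^{10L-1}\}$.
> 2. Run $\pi$ for $w$ rounds. Let $A_1,\dots,A_w$ be the pulled arms.
> 3. *Search.* Make $k$ further pulls, hidden from $\pi$. Start with a uniformly random entry of $(A_1,\dots,A_w)$. Keep it after a one, and draw a new entry after a zero. Let $B$ be the arm of a uniformly random pull among these $k$.
> 4. *Skip.* Split rounds $w+1,\dots,2w$ of $\pi$ into $4k$ equal intervals, and mark one independent uniform round in each. Run $\pi$ to the end. In a marked round, report reward $0$ without pulling. Let $A'$ be the arm that $\pi$ returns.
> 5. *Compare.* Pull $A'$ and $B$ another $k$ times each, and return the one with the larger total.

The number of pulls is $n+k-4k+2k=n-k$, and $k\ge n^{1/10}$.

**Theorem 2 (Shortening).** *For every $n$-pull policy $\pi$ with $n\ge2^{10}$, Algorithm 1 makes at most $n-n^{1/10}$ pulls. For every $K$ and $\mu$,*
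$$\mathrm{SR}(\mathrm{Shorten}(\pi),\mu)\le \mathrm{SR}(\pi,\mu)+\frac{28}{L}.$$

The proof is in Appendix A. A fabricated zero in a random position hides among the real zeros, unless its arm almost always pays one. But such an arm is itself an excellent answer.

Suppose that these arms account for a fraction $p$ of the pulls. Skipping is harmless when $kp\ll1$, and the search finds a good arm when $kp\gg1$. So only a constant number of the $L$ values of $k$ are costly. The random choice of $w$ accounts for changes in $p$ between the search window and the skip window.

### 3.2 Regret Analysis

Let $\Pi$ be the set of deterministic policies that make exactly $n-1$ pulls. Our meta-learner runs exponential weights over $\Pi$. Algorithm 1 enters only through the analysis.

> **Algorithm 2: Hold-Out Meta-SRM**
>
> **Initialize:** $q_1$ uniform on $\Pi$, and $\eta=\sqrt{2\log|\Pi|/(mK^n)}$.
>
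> **For** $s=1,\dots,m$:
> 1. Sample $\pi_s\sim q_s$ and run it on task $s$, obtaining an arm $\hat A_s$.
> 2. Pull $\hat A_s$, observe its reward $Y_s$, and return $\hat A_s$.
> 3. Let $\Pi_s$ be the set of policies that, given the observed rewards, pull and return the same arms as $\pi_s$.
> 4. Set $q_{s+1}(\pi)\propto q_s(\pi)\exp\big(-\eta\,\mathbf 1\{\pi\in\Pi_s\}(1-Y_s)/q_s(\Pi_s)\big)$.

**Corollary 3 (Meta Simple Regret).** *For $n\ge2^{10}$ and every prior $P$, Algorithm 2 satisfies*
$$\mathrm{SR}(m,n,P)\le m\,\mathrm{SR}^*(n,P)+\frac{28m}{L}+\sqrt{2m(2K)^n\log K}.$$

The proof is in Appendix A.4. The second term is the cost of the held-out pull and does not depend on $K$. The third is the cost of learning among all policies. It is large, but sublinear in $m$, so it does not affect the gap.

## 4 Lower Bound

Call two priors *indistinguishable* if every $n$-pull policy has the same trajectory distribution under both.

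**Theorem 4 (Lower Bound).** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $K\ge n^C$, there are priors $P^0$ and $P^1$ with the following properties.*

1. *$P^0$ and $P^1$ are indistinguishable.*
2. *$\mathrm{SR}^*(n,P^\xi)\le n^{-10}$ for $\xi\in\{0,1\}$.*
3. *Their average $\bar P$ has $\mathrm{SR}^*(n,\bar P)\ge c/\log n$.*

*Consequently, under the uniform meta-prior on $\{P^0,P^1\}$, every meta-learner has $\mathrm{BSR}(m,n)\ge cm/\log n$ for every $m$.*

The proof is in Appendix B. The oracle follows a path of $n$ arms, and the rewards along it point to a pair of terminal arms. Each prior is a mixture of $\Theta(\log n)$ *worlds*, which look alike along this path.

In the *parity world*, the parity of all $n$ rewards selects the good arm of the pair. The two priors differ only in which parity selects which arm. The agent cannot learn this, so it must divert some pulls from the path to do well in this world.

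The *chain worlds* punish diverted pulls. In the chain world with parameter $f$, a fraction $f$ of the path arms are secretly frozen to a fixed reward. A wrong guess for a frozen arm breaks the path, and a broken path looks like an intact one until the terminal arms. An agent that diverts $W$ pulls fails with constant probability when $f\approx1/W$. At that density it may well guess a frozen arm wrongly without ever finding one.

**Corollary 5 (Value of the Last Pulls).** *Uniformly over integers $1\le d\le n^{1/10}$,*
$$\sup_{K,P}\big[\mathrm{SR}^*(n-d,P)-\mathrm{SR}^*(n,P)\big]=\Theta(1/\log n).$$

The proof is in Appendix B.5.

## 5 Examples

The following examples show the roles of the number of arms and of the reward model. Their proofs are in Appendix C.

### 5.1 Few Arms or Noisy Arms

A standard Chebyshev approximation gives the following bound.

**Proposition 6.** *If the priors are restricted to $[0,\lambda]^{\mathcal A}$ for a known $\lambda\le1$, the gap is at most $\lambda^{n+1}\min\{1,2^{K-n-1}\}$.*

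A polynomially large gap therefore requires both $K\ge n-O(\log n)$ and means close to one.

### 5.2 Slightly More Arms Than Pulls

The requirement on $K$ is nearly sharp.

**Proposition 7.** *If $K\ge n+2$, then $\mathrm{Gap}(n,K)\ge 1/(16n)$.*

### 5.3 Three Reward Values

Theorem 2 relies on the fact that a Bernoulli arm that rarely pays zero is nearly optimal. With a third reward value this fails, and the gap no longer vanishes.

**Proposition 8.** *Suppose that a task assigns to each arm a distribution on $\{0,\frac12,1\}$. For every $n$, there are two priors on $n+2^{n+1}$ arms under which the oracle has zero regret, while every meta-learner has $\mathrm{BSR}(m,n)\ge m/32$ under the uniform meta-prior on them.*

## 6 Related Work

The closest work is Azizi et al. (2023). Their lower bound, like that of Simchowitz et al. (2021) on which it builds, concerns a variant of TS run with a wrong prior. It does not constrain other algorithms, and it vanishes as the prior estimate improves. Their oracle returns the arm pulled in a uniformly random round, a rule studied by Bubeck et al. (2009). This rule never uses the last reward, so their oracle is an $(n-1)$-pull policy. This explains why no irreducible gap arises against it.

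For cumulative reward, Kwon et al. (2022) show that the first $n$ moments determine the value of every policy, even when the prior is not identifiable. Guha (2026) bounds the price of an unknown prior with independent arms by $O(\sqrt m)$. Theorem 4 rules out a sublinear price for simple regret under general priors. Linear regret caused by unobserved losses is familiar from partial monitoring (Piccolboni and Schindelhauer, 2001). Our results determine the order of its coefficient in meta SRM.

The missing moment and the held-out trial both go back to the binomial empirical Bayes problem of Robbins (1956). For estimating one probability under squared loss, Joshi (1975) proved that knowing $n$ moments is asymptotically as good as knowing the prior: the ratio of the two risks tends to one. In Theorem 4, the corresponding ratio grows polynomially.

Several of our tools are borrowed. Hiding fabricated data in random positions is used in sample amplification (Axelrod et al., 2020). There the whole sample must be accurate in total variation, and the guarantees depend on the dimension or support size. We preserve only the value of the decision, which allows a bound free of $K$.

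The random window length comes from selective prediction, where the optimal error is also $\Theta(1/\log n)$ (Drucker, 2013; Qiao and Valiant, 2019). The search step is the stay-on-a-winner rule of Robbins (1952), used for infinitely many arms by Berry et al. (1997). Algorithm 2 is an instance of Exp4 (Auer et al., 2002). Our lower bound compares real and idealized trajectories one at a time, as in the H-coefficient technique (Patarin, 2008).

## 7 Conclusions and Future Work

Unlimited experience does not substitute for knowing the prior in SRM. With Bernoulli rewards, the worst-case cost is $\Theta(1/\log n)$ per task, and holding out one pull attains this order.

Two questions remain open. For $n+2\le K<n^C$, we only know that the gap lies between orders $1/n$ and $1/\log n$, and our exponent $C$ is large. Also, the learning term in Corollary 3 is exponential in $n$. It would be useful to know which classes of correlated priors allow the same gap to be reached after polynomially many tasks.

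## A Upper Bound Analysis

Fix $\mu$. By conditioning on its random seed, we may assume that $\pi$ is deterministic. Let $\delta=2^{-2L}$, so that $k\delta\le1$. Call an arm *sure* if its mean exceeds $1-\delta$.

Consider a *true run* of $\pi$, with no fabricated rewards. Let $N_t$ be the number of pulls of sure arms in its first $t$ rounds, and let $\bar N_t=\max\{N_t,1\}$. The law of this run does not depend on $(k,w)$. We couple it with Algorithm 1 so that the two share the trajectory $\tau_w$ of the first $w$ rounds and are conditionally independent afterwards. In Sections A.1 and A.2, $k$ and $w$ are fixed.

### A.1 The Search Step

**Lemma 9.** $\ \mathbb E[1-\mu(B)\mid\tau_w]\le\min\{1,\,2w/(k\bar N_w)\}$.

*Proof.* If $N_w=0$, the right side is $1$ because $w\ge k$. Otherwise let $p=N_w/w$, and let $Z$ be the number of zeros in the search. Since $B$ is the arm of a uniformly random pull, $\mathbb E[1-\mu(B)\mid\tau_w]=\mathbb E[Z\mid\tau_w]/k$.

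The search makes $Z+1$ draws, one at the start and one after each zero. Each draw is a sure arm with probability $p$, independently of the past. So the expected number of sure draws is $p\,\mathbb E[Z+1\mid\tau_w]$.

Every sure draw, except possibly the last draw, ends with a zero from a sure arm. The expected number of such zeros is at most $k\delta\le1$. Hence $p\,\mathbb E[Z+1\mid\tau_w]\le2$. ∎

### A.2 The Skip Step

Given $\tau_w$, let $\mathbb P$ be the law of the remaining rewards in the true run. Let $\mathbb P'$ be the law of the remaining rewards reported to $\pi$ by Algorithm 1.

**Lemma 10.** $\ \mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb E\big[\min\{1,4k\bar N_{2w}/w\}\mid\tau_w\big]+8\cdot2^{-L/2}$.

*Proof.* Each interval $I$ has length $\ell=w/(4k)$, which is an integer. A reward sequence $y$ determines the arms $A_t$ requested by $\pi$. If $\mathbb P(y)>0$, averaging over the marked rounds gives
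$$\frac{\mathbb P'(y)}{\mathbb P(y)}=\prod_I\frac1\ell\sum_{t\in I}\frac{\mathbf 1\{y_t=0\}}{1-\mu(A_t)},$$
where terms with $y_t=1$ are zero.

Let $X_t=1$ if $A_t$ is sure, and $X_t=\mathbf 1\{y_t=0\}/(1-\mu(A_t))$ otherwise. Let $\bar X_I$ be the average of $X_t$ over $I$, and let $N(I)$ count the sure pulls in $I$. The factor for $I$ is at least $\bar X_I-N(I)/\ell\ge0$.

Nonnegative numbers $x_I$ satisfy $(1-\prod_Ix_I)_+\le\min\{1,\sum_I(1-x_I)_+\}$. Therefore
$$\mathrm{TV}(\mathbb P,\mathbb P')=\mathbb E_{\mathbb P}\Big(1-\frac{\mathbb P'}{\mathbb P}\Big)_+\le\mathbb E_{\mathbb P}\min\Big\{1,\frac{N_{2w}}\ell\Big\}+\sum_I\mathbb E_{\mathbb P}|\bar X_I-1|.$$
Under $\mathbb P$, each $X_t$ has conditional mean $1$ and conditional variance at most $1/\delta$, given the past. The last sum is thus at most
$$\frac{4k}{\sqrt{\ell\delta}}=\frac{8k^{3/2}}{\sqrt{w\delta}}\le8\cdot2^{3L+L-9L/2}=8\cdot2^{-L/2}.\qquad∎$$

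### A.3 Proof of Theorem 2

If the means of $A'$ and $B$ differ by $\Delta$, Hoeffding's inequality shows that the comparison picks the worse arm with probability at most $e^{-k\Delta^2}$. Relative to $\max\{\mu(A'),\mu(B)\}$, it loses at most $\Delta e^{-k\Delta^2}\le k^{-1/2}\le2^{-L/2}$ in expectation.

Let $\hat A$ be the arm returned in the true run. Given $k$, $w$, and $\tau_w$, the arm $B$ is independent of both $\hat A$ and $A'$. The function $a\mapsto\max\{\mu(a),\mu(B)\}$ takes values in $[\mu(B),1]$. Hence, for fixed $k$ and $w$,
$$\mathbb E\big[\max\{\mu(A'),\mu(B)\}\mid\tau_w,B\big]\ge\mathbb E[\mu(\hat A)\mid\tau_w]-(1-\mu(B))\,\mathrm{TV}(\mathbb P,\mathbb P').$$
By Lemmas 9 and 10, the added simple regret is at most
$$\frac1{L^2}\,\mathbb E\sum_w\sum_k\min\Big\{1,\frac{2w}{k\bar N_w}\Big\}\min\Big\{1,\frac{4k\bar N_{2w}}w\Big\}+9\cdot2^{-L/2},\tag{1}$$
where the expectation is over the true run.

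Fix that run and $w$. Put $R=\bar N_{2w}/\bar N_w\ge1$ and $x=k\bar N_w/w$. The summand is $\min\{1,2/x\}\min\{1,4Rx\}$, and $x$ doubles from one value of $k$ to the next.

The terms with $x>2$ sum to at most $2$, and so do those with $x<1/(4R)$. At most $4+\log_2R$ terms remain, each at most $1$. The inner sum is therefore at most $8+\log_2(\bar N_{2w}/\bar N_w)$.

The logarithms telescope over $w$, with total at most $\log_2 2^{10L}=10L$. Thus (1) is at most $18/L+9\cdot2^{-L/2}\le28/L$. ∎

### A.4 Proof of Corollary 3

We use the following guarantee (Lattimore and Szepesvári, 2020, Theorem 18.1). With $m$ rounds, $D$ actions, $M$ experts, and rewards in $[0,1]$, Exp4 with learning rate $\sqrt{2\log M/(mD)}$ and exploration parameter zero has expected regret at most $\sqrt{2mD\log M}$.

Draw in advance the reward $Y_{s,t}(a)$ of every arm in every round of every task. An action is a sequence $(a_1,\dots,a_n)\in\mathcal A^n$, with reward $Y_{s,n}(a_n)$. Expert $\pi\in\Pi$ advises the sequence formed by its $n-1$ pulls and its returned arm on this table.

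The experts that advise the played action are exactly those in $\Pi_s$, so Algorithm 2 is Exp4 for this problem. Since $D=K^n$ and $M=K^{2^n-1}$,
$$\mathrm{SR}(m,n,P)\le m\,\mathrm{SR}^*(n-1,P)+\sqrt{2m(2K)^n\log K}.$$
Theorem 2 gives $\mathrm{SR}^*(n-1,P)\le\mathrm{SR}^*(n,P)+28/L$. ∎

## B Lower Bound Analysis

### B.1 Indistinguishable Priors

**Lemma 11.** *If $P^0$ and $P^1$ are indistinguishable and have average $\bar P$, every meta-learner satisfies*
$$\tfrac12\,\mathrm{SR}(m,n,P^0)+\tfrac12\,\mathrm{SR}(m,n,P^1)\ge m\,\mathrm{SR}^*(n,\bar P).$$

*Proof.* By induction on $s$, the history before task $s$ has the same law under both priors. It is also independent of $\mu_s$. So the learner uses the same randomized policy in task $s$ under both priors. The average of its two regrets is its regret under $\bar P$. ∎

**Lemma 12.** *Let $x$ be uniform on $\{0,1\}^n$, and let $\beta^*=\xi\oplus x_1\oplus\dots\oplus x_n$. Suppose that the reward distribution of each arm is a fixed function of one of the bits $x_1,\dots,x_n,\beta^*$. Then the priors for $\xi=0$ and $\xi=1$ are indistinguishable.*

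*Proof.* The likelihood of a fixed trajectory depends on at most $n$ of these $n+1$ bits. For either $\xi$, any $n$ of them are independent and uniform. ∎

### B.2 The Construction

Let $n$ be large and $b=\lceil2400\log n\rceil$. Write $n=b_1+\dots+b_J$ with $b_j\in\{b,b+1\}$. Let $\mathcal U_0$ contain only the empty string, and let $\mathcal U_j=\{0,1\}^{b_j}$ for $1\le j\le J$.

**Arms.** *Block* $j$ has a *row* $(j,u)$ for each $u\in\mathcal U_{j-1}$. This row consists of the arms $(j,u,i)$ for $1\le i\le b_j$. We call $(j,i)$ the *level* of such an arm, so there are $n$ levels. There are also *terminal* arms $(u,\beta)$ for $u\in\mathcal U_J$ and $\beta\in\{0,1\}$.

The total is at most $(n+2)2^{b+1}\le n^C$ arms. Any further arms always have mean zero. A policy gains nothing by using them, so we ignore them.

**Parity world $P_\oplus^\xi$.** Draw an independent uniform bit $x_{j,i}$ for each level. Every arm at that level has mean $x_{j,i}$. Let $\beta^*$ be the sum of $\xi$ and all these bits, modulo two. Terminal arm $(u,\beta)$ has mean $1$ if $\beta=\beta^*$, and mean $\frac12$ otherwise.

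**Chain world $P_f$.** For $0\le f\le\frac12$, define a distribution $\nu_f$ on means as follows.

- With probability $f$, the mean is *frozen* and is uniform on $\{0,1\}$.
- Otherwise, it is $0$ with probability $\frac14$ and $\frac23$ with probability $\frac34$.

Thus $\nu_f$ has expectation $\frac12$, with $\nu_f(0)\ge\frac14$ and $\nu_f(1)=f/2$.

A string $v\in\mathcal U_j$ *fits* a vector $z\in\{0,\frac23,1\}^{b_j}$ if $v$ has at least $0.45b$ ones and $v_i=z_i$ whenever $z_i\in\{0,1\}$. It fits a row if it fits the row's vector of means.

For each block $j$, draw $n^4$ *keys* from $\nu_f^{\otimes b_j}$. Let $G_0=\mathcal U_0$, and let $G_j$ be the set of strings that fit at least one key of block $j$. The means are set as follows, with all draws independent.

- If $u\in G_{j-1}$, row $(j,u)$ copies a uniformly chosen key of block $j$.
- If $u\notin G_{j-1}$, row $(j,u)$ is a fresh draw from $\nu_f^{\otimes b_j}$.
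- Terminal arm $(u,\beta)$ has mean $1$ if $u\in G_J$, and mean $\frac12$ otherwise.

**The priors.** Let $\mathcal F=\{2^{-i}:1\le i\le\lceil\log_2(4n+4)\rceil\}$. The prior $P^\xi$ is the uniform mixture of $P_\oplus^\xi$ and the worlds $P_f$ for $f\in\mathcal F$.

*Proof of part 1 of Theorem 4.* The chain worlds do not depend on $\xi$, and Lemma 12 applies to the parity world. ∎

*Proof of part 2.* Let $u_0$ be the empty string. For $j=1,\dots,J$, pull each arm of row $(j,u_{j-1})$ once and call the reward string $u_j$. Return $(u_J,\beta)$, where $\beta$ is the sum of $\xi$ and all rewards, modulo two. In the parity world, this arm has mean $1$.

In a chain world, suppose that $u_{j-1}\in G_{j-1}$. The row pulled next is a key, and it is independent of the earlier blocks. So $u_j$ is uniform, and it fits that key unless it has fewer than $0.45b$ ones. By Hoeffding's inequality, this exception has probability at most $e^{-b/200}\le n^{-12}$. Hence the returned arm has mean $1$ with probability at least $1-n^{-10}$. ∎

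### B.3 Comparison with Independent Arms

Fix a deterministic policy that makes exactly $n$ pulls, and one of its trajectories $\tau$. The trajectory determines the returned arm $\hat A$. Call an arm *used* if it is pulled or returned, and call a row used if it contains a used arm.

For $0\le j<J$, let $U_j$ be the set of strings $u$ such that row $(j+1,u)$ is used. Let $U_J$ be the set of strings of the used terminal arms. These sets have total size at most $n+1$. A *chain* is a sequence $u_0\in U_0,\dots,u_J\in U_J$ such that $u_j$ fits row $(j,u_{j-1})$ for every $j\ge1$.

Let $Q_f$ be the prior under which all row arms have i.i.d. means from $\nu_f$ and all terminal arms have mean $\frac12$. We use the same symbol for a prior and for the joint law of means and trajectory that it induces.

**Lemma 13.** *For large $n$,*
$$P_f\big(\tau,\ \mu(\hat A)\le\tfrac23\big)\ge\tfrac12\,Q_f\big(\tau,\ \mu(\hat A)\le\tfrac23,\ \text{no chain}\big).$$

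*Proof.* Fix mean vectors $z_{j,u}$ for the used rows such that there is no chain. Let $R_0=U_0$. Let $R_j$ be the set of strings in $U_j$ that fit $z_{j,u}$ for some $u\in R_{j-1}$. Then $R_J$ is empty.

Under $P_f$, let $E_j$ be the event that the used rows of block $j$ have the prescribed vectors and that $U_j\cap G_j\subseteq R_j$. Condition on all draws in earlier blocks, and suppose that $E_1,\dots,E_{j-1}$ hold. Then $G_{j-1}$ is fixed and $U_{j-1}\cap G_{j-1}\subseteq R_{j-1}$. We reveal block $j$ in three steps.

1. With probability at least $1-(n+1)^2/n^4$, the used rows that copy a key choose distinct key indices.
2. Given such indices, all used rows of the block are independent. They take the prescribed values with probability $\prod_{u\in U_{j-1}}\nu_f^{\otimes b_j}(z_{j,u})$.
3. The keys not copied by a used row remain i.i.d. A fixed string fits one such key with probability at most $(3/4)^{0.45b}$. So, with probability at least $1-(n+1)n^4(3/4)^{0.45b}$, no string in $U_j$ fits any of them.

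If all three events occur, each string in $U_j\cap G_j$ fits $z_{j,u}$ for some $u\in R_{j-1}$. So $E_j$ holds.

Multiply over the $J\le n$ blocks. The factors from steps 1 and 3 have product at least $\frac12$ for large $n$. The factors from step 2 multiply to the $Q_f$-probability of the prescribed vectors.

On $E_1\cap\dots\cap E_J$, all used terminal arms have mean $\frac12$, as under $Q_f$. Both $\mu(\hat A)$ and the likelihood of $\tau$ depend only on the means of used arms. Summing over all chain-free choices of $(z_{j,u})$ with $\mu(\hat A)\le\frac23$ proves the lemma. ∎

### B.4 Every Policy Fails in Some World

Call a row *heavy* if it receives at least $3b/4$ pulls, and *light* otherwise. Call $\tau$ *regular* if both of the following hold.

- **(R1)** In each light row, at most $0.4b$ arms have paid a one.
- **(R2)** The first two pulls of terminal arms, as far as they exist, pay one.

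**Lemma 14.** *For large $n$, the trajectory is regular with $Q_0$-probability at least $\frac15$.*

*Proof.* Condition (R2) has probability at least $\frac14$. Under $Q_0$, an arm that has not yet paid a one has posterior mean at most $\frac12$. So each pull gives an arm its first one with conditional probability at most $\frac12$.

List the pulled rows in the order of their first pulls. There are at most $n$ of them. For each, the number of first ones among its first $\lfloor3b/4\rfloor$ pulls is stochastically dominated by $\mathrm{Bin}(\lfloor3b/4\rfloor,\frac12)$. This exceeds $0.4b$ with probability at most $e^{-b/600}\le n^{-4}$. Hence (R1) fails with probability at most $n^{-3}$. ∎

Let $P_\oplus$ be the average of $P_\oplus^0$ and $P_\oplus^1$. Under $P_\oplus$, the bit $\beta^*$ is uniform and independent of $x$.

**Lemma 15.** *There is an absolute constant $c_1>0$ such that, for large $n$ and every regular $\tau$, some world $P'\in\{P_\oplus\}\cup\{P_f:f\in\mathcal F\}$ satisfies*
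$$P'\big(\tau,\ \mu(\hat A)\le\tfrac23\big)\ge c_1\,Q_0(\tau).$$

*Proof.* In each block, choose a row with the most pulls and call it *principal*. Let $W_j$ be the number of unpulled arms in the principal row of block $j$, and let $W=\sum_jW_j$. Exactly $n-W$ pulls are first pulls of arms in principal rows. Call the other $W$ pulls *diverted*.

Let $r\le W$ be the number of terminal pulls, and let $h=|U_J|$. Let $T$ be the set of unpulled arms in principal rows, excluding $\hat A$. Then
$$\begin{aligned}h&\le r+1\le W+1=|T|+1&&\text{if $\hat A$ is terminal},\\ h&\le r\le W\le|T|+1&&\text{otherwise.}\end{aligned}\tag{2}$$

**Case 1: $h\ge2^{|T|}$.** Since $2^{|T|}\ge|T|+1$, we have $|T|\le1$ and equality throughout the relevant line of (2). Thus $r=W\le2$, and $\hat A$ is either terminal or an unpulled arm of a principal row.

All diverted pulls are terminal, so the other pulls are in principal rows and at distinct levels. In particular, $Q_0(\tau)=2^{-n}$, and if $\hat A$ is a row arm then no arm at its level is pulled.

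Under $P_\oplus$, with probability $2^{-(n-r)}\cdot\frac12$, the bits $x$ agree with the observed row rewards and $\mu(\hat A)\le\frac12$. By (R2), all $r$ terminal pulls pay one. This has probability at least $2^{-r}$ for any $\beta^*$. So $P_\oplus$ satisfies the claim with constant $\frac12$.

**Case 2: $h<2^{|T|}$.** Choose $f\in\mathcal F$ with
$$\frac1{4(W+1)}<f\le\frac1{2(W+1)}.$$

*Step 1: Change of measure.* Under $Q_f$, let $E$ be the event that every row arm that is returned or pulled more than once is unfrozen. There are at most $W+1$ such arms. Any other pulled row arm is pulled once, and its reward is a fair coin under both $Q_f$ and $Q_0$. Hence
$$Q_f(\tau,E)\ge(1-f)^{W+1}Q_0(\tau)\ge\tfrac12Q_0(\tau).$$
On $E$ we have $\mu(\hat A)\le\frac23$. By Lemma 13, it suffices to bound $Q_f(\text{no chain}\mid\tau,E)$ below by an absolute constant.

We work under this conditional law from now on. The means of the row arms are still independent. Those in $T$ have law $\nu_f$. Every row arm that has not paid a one has mean zero with probability at least $\frac14$, because observing zeros only raises this probability.

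*Step 2: Light rows.* By (R1), a string that fits a light row has at least $0.05b$ ones at arms that have not paid a one. All these arms must have nonzero means. So the probability that some chain passes through a light row is at most $(n+1)^2(3/4)^{0.05b}=o(1)$.

It remains to show that, with constant probability, there is no *heavy chain*, meaning a chain whose rows are all heavy. This is immediate if some block has no heavy row. So assume that all principal rows are heavy.

*Step 3: Counting unpulled arms.* Call a block *crowded* if it has at least two heavy rows, and let $M$ be the number of crowded blocks. Call block $j$ *clean* if neither it nor block $j+1$, when that exists, is crowded. Let $S$ be the sum of $W_j$ over clean blocks. We claim that $S\ge W/10$.

If block $j$ receives $n_j$ pulls, then $\sum_j(b_j-n_j)=r\ge0$. The term $b_j-n_j$ is at most

- $1-b/2$ for each of the $M$ crowded blocks;
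- $1+b/4$ for each of the at most $M$ other blocks that are not clean;
- $W_j$ for a clean block.

Therefore $S\ge M(b/4-2)$. Also $W-S\le2M(b+1)$, which is at most $9S$ when $b\ge80$. This proves the claim.

*Step 4: Breaking the heavy chains.* Let $S'$ be the number of arms of $T$ in clean blocks $j<J$, and put $W_*=10^4$. There are three possibilities.

**(a)** *Suppose that $S'\ge(W+1)/W_*$.* A clean block $j<J$ has a unique heavy row $(j,u)$, and the next block has a unique heavy row $(j+1,v)$. A heavy chain requires $v$ to fit $(j,u)$. Each arm $(j,u,i)\in T$ has mean $1-v_i$ with probability at least $f/2$, and this prevents the fit. By independence, there is no heavy chain with probability at least
$$1-(1-f/2)^{S'}\ge1-e^{-1/(8W_*)}.$$

**(b)** *Suppose that $S'<(W+1)/W_*$ and $W\ge W_*$.* Then $S-1-S'\ge W/20$. So block $J$ is clean, and its unique heavy row contains $t\ge W/20\ge500$ arms of $T$. Since $\frac1{100}\le ft\le\frac12$, the probability
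$$\binom t2(f/2)^2(1-f/2)^{t-2}$$
that exactly two of these arms have mean $1$ is at least an absolute constant.

Condition on this event. The two arms form a uniform pair. The others are independent, and each is nonzero with probability at most $\frac34$. A string with $\ell$ ones in these $t$ positions therefore fits the row with probability at most
$$\frac{\ell(\ell-1)}{t(t-1)}\Big(\frac34\Big)^{\ell-2}\le\frac{10}{t(t-1)}.$$
There are $h\le W+1\le21t$ strings in $U_J$. With conditional probability at least $1-210/499>\frac12$, none of them fits, and so there is no heavy chain.

**(c)** *Suppose that $S'<(W+1)/W_*$ and $W<W_*$.* Then $S'=0$. A crowded block requires at least $3b/4$ diverted pulls, so for large $n$ all blocks are clean. Hence $T$ lies in the unique heavy row of block $J$.

Since $h<2^{|T|}$, some binary pattern on $T$ differs from the restriction of every string in $U_J$. The means on $T$ equal this pattern with probability at least $(f/2)^{|T|}\ge(8W_*)^{-W_*}$, and then there is no heavy chain. If $T$ is empty, then $U_J$ is empty and there is no chain at all.

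Each possibility gives a positive absolute constant. For large $n$, the error in Step 2 is less than half of the smallest one. ∎

### B.5 Proofs of Theorem 4 and Corollary 5

*Proof of part 3 of Theorem 4.* The minimum in $\mathrm{SR}^*(n,\bar P)$ is attained by a deterministic policy with exactly $n$ pulls. Each world has weight $1/(|\mathcal F|+1)$ in $\bar P$. Summing Lemma 15 over regular trajectories and applying Lemma 14 gives
$$\bar P\big(\mu(\hat A)\le\tfrac23\big)\ge\frac{c_1}{5(|\mathcal F|+1)}.$$
The proof of part 2 shows that $\mathbb E_{\bar P}[\max_a\mu(a)]\ge1-n^{-10}$. Hence, for large $n$,
$$\mathrm{SR}^*(n,\bar P)\ge\frac{c_1}{15(|\mathcal F|+1)}-n^{-10}\ge\frac c{\log n}.$$
The bound on $\mathrm{BSR}(m,n)$ follows from Lemma 11. ∎

*Proof of Corollary 5.* Theorem 2 gives the upper bound. For the lower bound, take any $(n-1)$-pull policy and append a pull of its returned arm. By indistinguishability, that pull has the same expected reward under $P^0$ and $P^1$. By construction, the expected best mean is also the same. Therefore
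$$\mathrm{SR}^*(n-d,P^0)\ge\mathrm{SR}^*(n-1,P^0)=\mathrm{SR}^*(n-1,\bar P)\ge\mathrm{SR}^*(n,\bar P)\ge\frac c{\log n},$$
while $\mathrm{SR}^*(n,P^0)\le n^{-10}$. ∎

## C Proofs for the Examples

### C.1 Proof of Proposition 6

For a deterministic policy with $n$ pulls, $\mathbb E[\mu(\hat A)\mid\mu]$ is a sum of $2^n$ polynomials in $\mu$, one for each reward sequence. Up to terms of degree at most $n$, each is $\pm\prod_a\mu(a)^{k_a}$ with $\sum_ak_a=n+1$.

For $k\ge1$, the monic Chebyshev polynomial $C_k$ of degree $k$ on $[0,\lambda]$ satisfies $|C_k|\le2(\lambda/4)^k$ on that interval. The monomial above differs from $\prod_{a:k_a\ge1}C_{k_a}(\mu(a))$ by a polynomial of degree at most $n$. So the value of the policy is within
$$\epsilon=2^n\,2^{\min\{K,n+1\}}(\lambda/4)^{n+1}$$
of a known polynomial of degree at most $n$.

Each of the finitely many moments of order at most $n$ has an unbiased estimate in $[0,1]$ from one task, namely a product of rewards. Spend $\lceil\sqrt m\rceil$ tasks on estimating them. Then commit to the policy whose approximating polynomial has the largest estimated expectation. The gap per task is at most $2\epsilon+o(1)$, uniformly over priors, and $2\epsilon$ is the stated bound. ∎

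### C.2 Proof of Proposition 7

Let $\delta=1/(4n)$, and draw $x$ and $\beta^*$ as in Lemma 12. Arm $i\le n$ has mean $(1-\delta)x_i$. Two terminal arms are indexed by $\beta\in\{0,1\}$. Arm $\beta^*$ has mean $1$, and the other has mean $1-\delta$. Any further arms have mean zero. By Lemma 12, the two priors are indistinguishable.

The oracle can pull the first $n$ arms once each and compute $\beta^*$. It misreads some bit with probability at most $n\delta/2=\frac18$, so its regret is at most $\delta/8$.

Under $\bar P$, the bit $\beta^*$ is independent of $x$. Compare any policy with a run in which both terminal arms always pay one. That run misses arm $\beta^*$ with probability at least $\frac12$. The real run can be coupled to agree with it with conditional probability at least $1-n\delta=\frac34$, given that run and $\beta^*$.

Each miss costs at least $\delta$, so $\mathrm{SR}^*(n,\bar P)\ge3\delta/8$. By Lemma 11, the gap is at least $\delta/4=1/(16n)$. ∎

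### C.3 Proof of Proposition 8

Draw $x$ and $\beta^*$ as in Lemma 12. Arm $i\le n$ always pays $x_i/2$. The terminal arms $(u,\beta)\in\{0,1\}^n\times\{0,1\}$ are Bernoulli, with mean $1$ if *good* and mean $\frac12$ otherwise. There are two equally likely worlds. In the first, $(u,\beta)$ is good exactly when $u=x$. In the second, it is good exactly when $\beta=\beta^*$.

The oracle reads $x$ and returns $(x,\beta^*)$, with zero regret. The priors are indistinguishable, because the first world does not depend on $\xi$ and Lemma 12 covers the second.

Fix a deterministic policy. Let $Q$ be the law under which $x$ is uniform and no terminal arm is good. Consider a trajectory $\tau$ whose first terminal pull, if there is one, pays one. Such trajectories have total $Q$-probability at least $\frac12$. Let $W$ be the number of unpulled arms among the first $n$, so that there are at most $W$ terminal pulls.

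If $W\ge2$, then under $Q(\cdot\mid\tau)$ the string $x$ differs from the strings of all used terminal arms with probability at least $1-(W+1)/2^W\ge\frac14$. For such $x$, the first world agrees with $Q$ on all used arms. So it gives the event $\{\tau,\ \mu(\hat A)\le\frac12\}$ probability at least $Q(\tau)/4$.

If $W\le1$, consider the second world, averaged over $\xi$. For every $x$, we have $\mu(\hat A)\le\frac12$ with probability at least $\frac12$. The terminal pull, if any, is at least as likely to pay one as under $Q$. So the same event has probability at least $Q(\tau)/2$.

Each world has weight $\frac12$, so $\bar P(\mu(\hat A)\le\frac12)\ge\frac1{16}$. The best mean is always $1$, which gives $\mathrm{SR}^*(n,\bar P)\ge\frac1{32}$. Lemma 11, whose proof does not use the reward model, completes the proof. ∎
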